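# The Price of Depth in Feudal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning in feudal hierarchies is known to converge level by level, but the known argument gives no time bound. We determine how the worst-case convergence time grows with the number $n$ of levels, for finite hierarchies with geometric stopping and a fixed discount factor. The answer depends on the limit that is required. If every level must be exactly optimal for the levels beneath it, a learner that sees only its own level can need time doubly exponential in $n$, on a fixed two-state environment. Synchronous Q-learning matches this order for rational data without ties. With discount $1/2$, approximating this limit from a known model is equivalent to deciding the sign of an arithmetic circuit. If the levels need only be $\varepsilon$-optimal, with $\varepsilon\le 1/(200n)$, but the limit is determined by the environment, every algorithm needs $(n\varepsilon)^{-\Omega(n)}$ samples on some hierarchy of polynomial size. If the limit may be random, depth is cheap. After one small random perturbation of the rewards, synchronous Q-learning at all levels settles on an $\varepsilon$-optimal policy at each level in polynomially many rounds, with no assumption on ties or gaps. A round uses resets and has cost linear in the horizon.

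## 1 Introduction

Hierarchical reinforcement learning is meant to make long tasks short. In a feudal hierarchy [4], each agent acts by handing a goal to the agent beneath it, and is rewarded only for its own goal. If each level takes a few decisions per goal, then $n$ levels span a horizon exponential in $n$, and no level faces a long problem. This promise drives much of the applied work in the field [18, 16, 12].

The obstacle is that each level learns in an environment made of the lower levels, which are learning too. Carvalho, Melo and Santos [3] showed that this is asymptotically harmless. With geometric stopping times, the high-level process depends continuously on the low-level policy, and high-level Q-learning converges whenever that policy does. They observe that the argument extends to $n$ levels by induction, and they leave rates open.

The induction does not say what a level costs. Consider a worker that is almost indifferent between two routes. A small change in its estimates makes it switch. Its manager sees a large change, and may switch in turn. Whether depth is useful depends on whether such effects add up or compound.

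In this work, we answer that question for finite hierarchies with geometric stopping and a fixed discount factor. There are three regimes.

(i) *The exact limit costs doubly exponential time.* On two-state environments, a learner that treats the levels beneath it as an unknown Markov decision process can need $2^{2^{\Omega(n)}}$ samples. For rational data of fixed size and no ties, $2^{2^{O(n)}}$ rounds of synchronous Q-learning suffice. Knowing the model does not remove the difficulty: for discount $1/2$, approximating the limit is equivalent to the problem PosSLP.

(ii) *Every deterministic limit costs exponential time.* Suppose that each level need only be $\varepsilon$-optimal, with $n\ge4$ and $\varepsilon\le1/(200n)$. Any algorithm whose limit is a function of the environment needs $(n\varepsilon)^{-\Omega(n)}$ samples to come within $\varepsilon$ of it, on a hierarchy of size polynomial in $n$ and $1/\varepsilon$. This covers fixed tie-breaking rules and entropy regularization, even for centralized, model-based learners. Boltzmann policies attain an exponent linear in $n$.

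(iii) *A random limit costs polynomially many rounds.* Perturb the rewards once and keep the perturbation fixed. Synchronous Q-learning, with the same learning rate at every level, then settles on an $\varepsilon$-optimal policy at each level. The number of rounds is polynomial in the depth.

## 2 Background

An environment has a finite state space $\mathcal X$ of size $S$ and a finite action space $\mathcal A$. Executing action $a$ in state $x$ is a *primitive step*. It produces an *outcome* $z=(x,a,\rho,x')$ with law $K_0(\cdot\mid x,a)$, where $\rho\in\{0,1\}$ is a reward and $x'=x'(z)$ is the next state.

We fix a discount factor $\gamma\in[0,1)$ and write $B=1/(1-\gamma)$. In a Markov decision process (MDP) with rewards in $[0,1]$, all values lie in $[0,B]$. The optimal action value function is the fixed point of the Bellman operator, which is a $\gamma$-contraction in the supremum norm $\|\cdot\|$.

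A *straight-line program* starts from the integer $1$, and each instruction adds, subtracts or multiplies two earlier results. PosSLP is the problem of deciding whether the last result is positive. Comparing sums of square roots reduces to it [1], and to our knowledge it is not known to be in NP. We use two published facts.

**Fact 1** ([1]). A polynomial-time computation on rational numbers, with unit-cost arithmetic and comparisons and with output in bits, can be simulated in polynomial time with a PosSLP oracle.

**Fact 2** ([20]). For a fixed discount factor, policy iteration finds an optimal policy in a number of iterations polynomial in the numbers of states and actions, whatever the transition probabilities and rewards.

## 3 Deep feudal hierarchies

An $n$-level hierarchy has finite goal spaces $\Omega_1,\dots,\Omega_n$, with $\Omega_n$ a singleton. We set $\Omega_0=\mathcal A$ and let $m\ge2$ bound the size of every $\Omega_k$. A hierarchical policy $\pi=(\pi_1,\dots,\pi_n)$ gives a distribution $\pi_k(\cdot\mid x,\omega)$ on $\Omega_{k-1}$ for each state $x$ and goal $\omega\in\Omega_k$. We write $d(\pi,\pi')$ for the largest total variation distance between corresponding distributions.

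**Calls.** A call of an action is a primitive step. A call of $\omega\in\Omega_k$ draws $u$ from $\pi_k(\cdot\mid x,\omega)$ and calls $u$. It then stops with probability $1-\gamma$, and otherwise repeats from the current state. Its outcome is that of its last primitive step. The law of this outcome satisfies

$$K_k(\cdot\mid x,\omega)=\sum_{u,z}\pi_k(u\mid x,\omega)\,K_{k-1}(z\mid x,u)\big[(1-\gamma)\delta_z+\gamma K_k(\cdot\mid x'(z),\omega)\big].\tag{1}$$

A top-level decision lasts $H=B^{n-1}$ primitive steps on average. We call $H$ the *horizon*.

**The Markov decision process of a level.** Level $k$ has a given reward function $r_k(x,\omega,u,z)\in[0,1]$. For each goal $\omega$ it faces an MDP with states $\mathcal X$, actions $\Omega_{k-1}$ and discount $\gamma$. Choosing $u$ at $x$ draws $z\sim K_{k-1}(\cdot\mid x,u)$, pays $r_k(x,\omega,u,z)$ and leads to $x'(z)$. We denote its optimal action values by $Q_k^\pi(x,\omega,u)$. They depend on $\pi$ only through $\pi_1,\dots,\pi_{k-1}$.

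This is the construction of [3], iterated, with calls lasting at least one step and one discount factor for all levels. It contains both kinds of reward used there. Their low-level rewards are those that do not depend on $z$. Their high-level reward is the total environment reward of a call. Since the length of a call is memoryless, this total has expectation $H\,\mathbb E[\rho]$, so it corresponds to $r_n=\rho$. All our lower bounds use $r_n=\rho$.

**Limits.** Following [5], we call $\pi$ *$\varepsilon$-recursively optimal* if, for all $k$, $x$ and $\omega$,

$$\sum_u\pi_k(u\mid x,\omega)\,Q_k^\pi(x,\omega,u)\ \ge\ \max_uQ_k^\pi(x,\omega,u)-\varepsilon .$$

A hierarchy is *regular* if, when the levels are solved from the bottom up, every maximizer is unique. It then has exactly one $0$-recursively optimal policy $\pi^*$, the *exact limit*. This is the policy to which the induction in [3] leads. The *gap* $\Delta$ is the smallest difference between the best action value and another one, over all $k$, $x$ and $\omega$, capped at $1$.

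### 3.1 Example of a deep feudal hierarchy

This example is used in two of the proofs. Let $\mathcal X=\{0,1\}$ and $\gamma=1/2$. An action has *bias* $y\in[-1,1]$ if it switches the state with probability $(1+y)/2$. The action *toss* has bias $0$, and the action *stay* has bias $-1$.

A goal is *scripted* if, in each state, it pays $1$ for one prescribed choice and $0$ for the others. Whatever the lower levels do, its unique optimal policy is to follow the script.

Suppose that the prescribed choices switch the state with probability $p$ from state $i$ and $p'$ from state $1-i$. Solving (1), a call that starts at $i$ ends at $1-i$ with probability $2p/(1+p+p')$. In terms of biases, a level therefore applies the map

$$g(y,y')=\frac{3y-y'}{4+y+y'}$$

from $[-1,1]^2$ to $[-1,1]$.

**Circuits.** Consider a layered circuit of $g$-gates whose inputs are the biases of the actions. For a gate $G$ in layer $k$ with arguments $G'$ and $G''$, create two scripted goals $(G,0),(G,1)\in\Omega_k$. The goal $(G,i)$ calls $(G',i)$ in state $i$ and $(G'',1-i)$ in state $1-i$. In layer $0$, the pair $(a,i)$ means the action $a$.

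By induction, the bias of $(G,i)$ from state $i$ is the value of $G$. Its bias from the other state is obtained by exchanging the two arguments of $g$. Since $g(0,0)=0$ and $g(-1,-1)=-1$, we can keep a zero gate and a stay gate in every layer.

**The judge.** Let the circuit have $n-2$ layers, the last consisting of an output gate $G$ and a stay gate. Level $n-1$ has a single goal, the *judge*. It pays $1$ for one fixed stay goal in state $1$. In state $0$ it pays $2/3$ for that stay goal and $1/2$ for $(G,0)$. Every other choice pays $0$.

The judge stays in state $1$, where its value is $2$. In state $0$, always staying is worth $4/3$. Always calling $(G,0)$ is worth $(1+2p)/(1+p)$, where $p$ is the switching probability of that goal. Every other choice has action value at most $1$.

Hence, if the output of the circuit is nonzero, the hierarchy is regular, and *the judge calls $(G,0)$ exactly when the output is positive*. If the environment pays $\rho=\mathbf 1\{x'=1\}$, the top-level value of state $0$ is at least $2/3$ for a positive output and is $0$ for a negative one.

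## 4 Stability of deep feudal hierarchies

Each level depends continuously on the policy beneath it [3]. We now study what happens when many such dependencies are composed. Our first result shows that the stopping rule alone lets a hierarchy do arbitrary arithmetic.

**Theorem 1 (Complexity of the exact limit).** *Let $\gamma=1/2$. Given a regular hierarchy with rational data, approximating the top-level value of $\pi^*$ at a given state within $1/4$ is polynomial-time Turing equivalent to PosSLP. Hardness holds on the fixed two-state environment with actions toss and stay.*

*Proof.* Solve the levels from the bottom up by policy iteration, computing each $K_k$ from the linear system (1). By Fact 2 this takes polynomially many arithmetic operations and comparisons. Fact 1 then reduces the problem to PosSLP.

For hardness, take a straight-line program. By Section 3.1, it suffices to build a circuit whose output is nonzero, and is positive exactly when the result of the program is.

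1. *Sums and differences.* The linear part of $g$ is $(3y-y')/4$. A complete binary tree of gates of depth four thus has four leaves with linear coefficient $\lambda=-3/256$ and six with coefficient $-3\lambda$. Feed $y$ to one leaf of the first kind. Feed $y'$ either to one more leaf of the first kind, or to two more of the first kind and one of the second. Feed $0$ to the rest. We obtain maps
$$f_\pm(y,y')=\lambda(y\pm y')+O(y^2+y'^2).$$

2. *Squares.* Direct computation gives
$$g(0,g(0,y))=\frac{y}{16+3y},\qquad g\big(g(y,y),g(y,0)\big)=\frac{3y}{16+17y+4y^2}.$$
Applying $g$ to these two numbers cancels the linear terms. We obtain a map of depth three,
$$h(y)=\kappa y^2+O(|y|^3),\qquad \kappa=21/512 .$$
Since $g$ is smooth on $[-1,1]^2$, the constants in these remainders are absolute.

3. *A small seed.* Choose $y_0\in(0,1/2]$ such that $0<h(y)\le y^2$ on $(0,y_0]$. Starting from the input $-1$, compute $g(0,-1)=1/3$. Apply $y\mapsto g(y,0)=3y/(4+y)$ enough times to enter $(0,y_0]$, and then apply $h$ a further $j$ times. This *seed circuit* has bounded width and depth $3j+O(1)$. It maps $-1$ to a number $\sigma_0\in(0,2^{-2^j}]$, and it maps $0$ to $0$.

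4. *Simulation.* If the result of the program is $v_*$, append instructions that compute $1-2v_*$ and multiply it by $1$. Let $\ell$ be the new length. Say that a gate of value $y$ *encodes* the integer $v$ at scale $\sigma$ with error $e$ if $|y/\sigma-v|\le e$. We maintain gates encoding $1$ and all results so far at a common scale. Initially, the seed encodes $1$ at scale $\sigma_0$ with no error.

   A linear stage applies $f_\pm$ to pairs of gates and encodes $v\pm v'$ at scale $\lambda\sigma$. A squaring stage applies $h$ and encodes $v^2$ at scale $\kappa\sigma^2$. An addition or subtraction takes one linear stage, in which earlier results are carried by adding $0$.

   A multiplication takes three stages, by the identity $4vv'=(v+v')^2-(v-v')^2$. Earlier results are carried by multiplying them by $1$. We absorb the factor $4$ into the scale, which only reduces the error. The scale becomes $4\kappa\lambda^3\sigma^2$, which is negative. No scale exceeds $\sigma_0$ in absolute value.

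5. *Errors.* All encoded integers are at most $M=2^{2^{\ell+2}}$ in absolute value. While $e\le1$, steps 1 and 2 show that a stage turns error $e$ into error at most $3Me+CM^3\sigma_0$, for an absolute constant $C$. There are at most $3\ell$ stages, so the error never exceeds
$$(3M)^{3\ell}\,CM^3\sigma_0\le 2^{O(\ell2^\ell)}\,2^{-2^j}.$$
This is below $1/2$ for $j=2\ell+O(1)$.

The last gate encodes the odd integer $1-2v_*$ at a negative scale, with error below $1/2$. Its value is therefore nonzero, and positive exactly when $v_*>0$. The circuit has $O(\ell^2)$ gates and is built in polynomial time. ∎

One might hope to avoid this by letting each level be slightly suboptimal, so that it can change its policy gradually. The next result shows that gradual change is itself expensive. To move between two nearly optimal hierarchies through nearly optimal ones may take exponentially many small steps.

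Let $E_p$ denote a one-state environment in which every action pays $\rho=1$ with probability $p$.

**Theorem 2 (Instability of approximate limits).** *Let $n\ge4$ and $b\ge2$ be integers, let $L=\lfloor n/2\rfloor-1$, and let $0<\varepsilon\le1/(50nb^2)$. There is an $n$-level hierarchy over the environments $E_p$, with $m\le2nb$, that has the following property for every $\gamma$. Suppose that $\pi^0,\dots,\pi^J$ are $\varepsilon$-recursively optimal in $E_{p_0},\dots,E_{p_J}$, where $p_0=1/4$ and $p_J=3/4$, and that consecutive policies are within distance $2\varepsilon$. Then $J\ge b^L$.*

*Proof.* We build a signal that is folded $b$ times by every two levels.

With one state, the action values of a goal equal its mean rewards plus a constant. Thus a choice whose mean reward beats all others by $\Gamma$ is taken with probability at least $1-\varepsilon/\Gamma$. Call the last primitive action of a call its *output*. By (1), the output is distributed as the end of one descent through the levels, with one decision at each.

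1. *Construction.* The actions are the pairs $(i,j)$ with $0\le i\le L$ and $0\le j\le b$. Each goal below the top has some *designated* choices, each with a score in $[0,1]$. A designated choice pays $(1+\text{score})/2$, and any other choice pays $0$. Let $w=1/(2b+2)$ and $\theta_j=1/4+(j+1)w$. The goals are as follows.

   - Every level below the top has a *relay* for each action. Its only designated choice, with score $0$, is the same relay one level down, or the action itself at level $1$.
   - Level $1$ has a goal $s_0$. It designates the action $(0,0)$ with score $1/2$ and the action $(0,1)$ with score $\rho$.
   - For $1\le i\le L$, level $2i$ has goals $c_{i,0},\dots,c_{i,b}$. The goal $c_{i,j}$ designates the relay of $(i,j)$, with score $\theta_j$. It also designates $s_{i-1}$, with score $1$ if the output is $(i-1,l)$ for an odd $l$, and $0$ otherwise.
   - For $1\le i\le L$, level $2i+1$ has a goal $s_i$. It designates every $c_{i,j}$, with score $1-2jw$ if the output is $(i,j)$, and $0$ otherwise.

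   Each level has at most $(L+2)(b+1)\le2nb$ goals. The *signal* $q_i$ is the probability that $s_i$ outputs $(i,l)$ for an odd $l$.

2. *The first signal.* Fix an $\varepsilon$-recursively optimal policy. For $p\in\{1/4,3/4\}$, the best choice of $s_0$ leads by $1/8$. Hence $q_0\le1/4$ in $E_{1/4}$, and $q_0\ge3/4$ in $E_{3/4}$.

3. *Folding.* Consider the disjoint windows $I_j=[\theta_j-3w/4,\ \theta_j-w/4]\subset(1/4,3/4)$. We claim that
$$q_{i-1}\in I_j\quad\Longrightarrow\quad s_i\text{ outputs }(i,j)\text{ with probability at least }3/4.\tag{2}$$

   Each goal makes an undesignated choice with probability at most $2\varepsilon$. So a descent uses only designated choices with probability at least $1-2n\varepsilon$. On that event, a relay outputs its own action, and $s_{i-1}$ outputs an action with first coordinate below $i$.

   Let $q_{i-1}\in I_j$. Then $|q_{i-1}-\theta_l|\ge w/4$ for every $l$, so the best choice of $c_{i,l}$ leads by at least $w/8$. That choice is the relay if $l\ge j$, and $s_{i-1}$ otherwise. Set $\eta=8\varepsilon/w+2n\varepsilon$. Then $c_{i,l}$ outputs $(i,l)$ with probability at least $1-\eta$ if $l\ge j$, and at most $\eta$ if $l<j$. Since $w\ge1/(3b)$, we have $\eta\le7nb\varepsilon\le w/2$.

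   Now consider $s_i$, and put $v=1-2jw\ge2w$. The mean score of $c_{i,j}$ is at least $v-\eta$. That of $c_{i,l}$ is at most $v-2w$ for $l>j$, and at most $\eta$ for $l<j$. So $c_{i,j}$ leads by at least $2w-2\eta\ge w$ in score, and by $w/2$ in reward. Therefore $s_i$ outputs $(i,j)$ with probability at least $1-2\varepsilon/w-\eta\ge1-w\ge3/4$, which proves (2).

4. *Counting.* Coupling the descents shows that, between consecutive policies, each signal moves by at most $2n\varepsilon\le w/2$. This is the length of a window. Call an interval of indices a *crossing* of $q_i$ if $q_i$ is at most $1/4$ at one end and at least $3/4$ at the other.

   During a crossing, $q_{i-1}$ cannot jump over a window. It therefore visits $I_0,\dots,I_b$, in this order or the reverse. By (2), at those visits $q_i$ is alternately at most $1/4$ and at least $3/4$. So each crossing of $q_{i-1}$ contains $b$ crossings of $q_i$ with disjoint interiors. By step 2, $[0,J]$ is a crossing of $q_0$. It contains $b^L$ crossings of $q_L$ with disjoint interiors, and hence $J\ge b^L$. ∎

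We turn to positive results. The *Boltzmann policy* of a hierarchy is defined from the bottom up by $\pi_k(u\mid x,\omega)\propto\exp(Q_k^\pi(x,\omega,u)/\tau)$.

A *frozen perturbation of size* $\nu\in(0,1)$ replaces each reward by

$$(1-\nu)\,r_k(x,\omega,u,z)+\nu\,U_k(x,\omega,u),$$

where the $U_k(x,\omega,u)$ are independent, uniform on $[0,1]$, and drawn once. We call $(k,x,\omega,u)$ an *entry*, and write $N\le nSm^2$ for the number of entries.

**Theorem 3 (Stability bounds).**

1. *If a hierarchy is regular and $D$ is a common denominator of $\gamma$, $K_0$ and the rewards, then $\Delta\ge(2D)^{-2(2S)^n}$.*
2. *With $\tau=\varepsilon/\log m$, the Boltzmann policy is $\varepsilon$-recursively optimal. If each $K_0(\cdot\mid x,a)$ changes by at most $d_0$ in total variation, this policy changes by at most $\Lambda^nd_0$, where $\Lambda=B(1+B^2/\tau)$.*
3. *After a frozen perturbation of size $\nu$, every hierarchy is regular with probability $1$. For $\delta\in(0,1)$, its gap is at least $\nu\delta/(2NB)$ with probability at least $1-\delta$.*

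*Proof.*

1. Let $D_0=D$ and $D_k=(2DD_{k-1})^S$, so that $D_k\le(2D)^{(2S)^k}$. Suppose that each distribution $K_{k-1}(\cdot\mid x,u)$ has a common denominator at most $D_{k-1}$. Fix $\omega\in\Omega_k$. In the system (1) for $\pi^*$, multiply the equation of state $x$ by $D$ times the denominator of the distribution used at $x$. The system becomes integral, and the rows of its matrix have $\ell_1$-norm at most $2DD_{k-1}$.

   Its determinant is thus a nonzero integer of absolute value at most $D_k$. By Cramer's rule it is a common denominator of $K_k(\cdot\mid x,\omega)$, which completes the induction. The optimal state values solve a system with the same matrix and an integral right-hand side, so they share this denominator. The difference between a state value and one of its action values then has denominator at most $DD_{k-1}D_k\le D_n^2$.

2. The Boltzmann distribution maximizes the expected value plus $\tau$ times the entropy. It therefore loses at most $\tau\log m=\varepsilon$. Let $d_k$ be the largest change of $K_k(\cdot\mid x,\omega)$ in total variation. Bellman targets lie in $[0,B]$, so by contraction the action values of level $k$ change by at most $B^2d_{k-1}$.

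   The softmax map is $1$-Lipschitz from the supremum norm to total variation. Hence $\pi_k$ changes by at most $B^2d_{k-1}/\tau$. A call makes $B$ decisions on average, and coupling them one by one gives $d_k\le\Lambda d_{k-1}$. The claim follows.

3. Break any ties by a fixed order. Take an entry $(k,x,\omega,u)$ with $|\Omega_{k-1}|\ge2$, and condition on the perturbations of all other entries. This fixes the lower levels. It also fixes the MDP of $\omega$, except for a term $\xi$, uniform on $[0,\nu]$, in the reward of $(x,u)$.

   Let $V$ and $Q$ be the optimal values of this MDP, and let $V^-$ be the optimal state value when $u$ is forbidden at $x$. Let $\theta$ be the real value of $\xi$ for which choosing $u$ at $x$ and then collecting $V^-$ is worth exactly $V^-(x)$. Neither $V^-$ nor $\theta$ depends on $\xi$. We claim that
$$\Big|Q(x,u)-\max_{u'\ne u}Q(x,u')\Big|\ \ge\ |\xi-\theta|/B.\tag{3}$$

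   If $\xi\le\theta$, then $V=V^-$, and the left side equals $\theta-\xi$. If $\xi>\theta$, let $\phi=V-V^-\ge0$. Then $\phi(x)\ge\xi-\theta>0$, while $\phi\le\gamma\|\phi\|$ at every other state. So $\|\phi\|=\phi(x)$, and for $u'\ne u$,
$$Q(x,u')\le V^-(x)+\gamma\phi(x)=V(x)-\phi(x)/B .$$
   Thus $u$ is optimal and (3) holds.

   By (3), the left side is at most $\Delta_0$ with probability at most $2B\Delta_0/\nu$. A union bound over the entries proves both claims. ∎

## 5 Convergence time of deep feudal reinforcement learning

We study Q-learning [19], run synchronously and at all levels at once. The tables start at zero. In round $t\ge1$, for every entry $(k,x,\omega,u)$, we reset the environment to $x$ and call $u$. During the call, the lower levels act greedily for their tables of round $t-1$, breaking ties by a fixed order. With $z$ the outcome, we set

$$Q_{k,t}(x,\omega,u)=(1-\alpha_t)\,Q_{k,t-1}(x,\omega,u)+\alpha_t\Big[r_k(x,\omega,u,z)+\gamma\max_{u'}Q_{k,t-1}(x'(z),\omega,u')\Big].\tag{4}$$

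Every level uses the learning rate $\alpha_t=t^{-\beta}$. No level waits for another. A round takes at most $NH$ primitive steps on average.

**Theorem 4 (Convergence of simultaneous Q-learning).** *Let the hierarchy be regular with gap $\Delta$, and let $\beta,\delta\in(0,1)$. With probability at least $1-\delta$, the greedy policies of (4) equal $\pi^*$ for all*

$$t\ \ge\ C_\beta\left[\Big(\frac{B^4}{\Delta^2}\log\frac{2NB}{\Delta\delta}\Big)^{1/\beta}+\Big(nB\log\frac{2B}{\Delta}\Big)^{1/(1-\beta)}\right],$$

*where $C_\beta$ depends only on $\beta$.*

*Proof.* We bound the noise of all levels at once, and then show that the levels settle one after another.

1. All tables and targets lie in $[0,B]$. For each entry, let $\zeta_t$ be the bracket in (4) minus its conditional mean given the earlier rounds, so that $|\zeta_t|\le B$. Set $W_0=0$ and $W_t=(1-\alpha_t)W_{t-1}+\alpha_t\zeta_t$.

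   The weights of $\zeta_1,\dots,\zeta_t$ in $W_t$ are deterministic and sum to $1$. They are nondecreasing, because $(i+1)^\beta-1\le i^\beta$. So their squares sum to at most $\alpha_t$. With $\eta=\Delta/(8B)$ and $c=\eta^2/(2B^2)$, Azuma's inequality gives $\mathbb P(|W_t|>\eta)\le2e^{-ct^\beta}$. Moreover,
$$\sum_{t\ge t_0}e^{-ct^\beta}\le e^{-ct_0^\beta/2}\,\Gamma(1+1/\beta)\,(2/c)^{1/\beta}.$$
   Take $t_0$ of the order of the first term in the theorem. Then, with probability at least $1-\delta$, we have $|W_t|\le\eta$ for all entries and all $t\ge t_0$. We work on this event.

2. Define $t_k$ as the first time at which $\sum_{t_{k-1}<s\le t_k}\alpha_s\ge B\log(16B/\Delta)$. We show by induction that level $k$ follows $\pi_k^*$ for all $t\ge t_k$.

   For $t>t_{k-1}$, the lower levels follow $\pi^*$. The mean target of level $k$ is then $\mathcal TQ_{k,t-1}$, where $\mathcal T$ is the Bellman operator with fixed point $Q^*=Q_k^{\pi^*}$. The difference $Y_t=Q_{k,t}-Q^*-W_t$ satisfies
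$$Y_t=(1-\alpha_t)Y_{t-1}+\alpha_t(\mathcal TQ_{k,t-1}-Q^*).$$
   By contraction, $\|Y_t\|\le(1-\alpha_t/B)\|Y_{t-1}\|+\alpha_t\gamma\eta$. Since $\|Y_{t_{k-1}}\|\le2B$, we get
$$\|Q_{k,t}-Q^*\|\le B\eta+2B\exp\Big(-\frac1B\sum_{t_{k-1}<s\le t}\alpha_s\Big).$$
   For $t\ge t_k$ this is at most $\Delta/4$, so the greedy policy is $\pi_k^*$.

Finally, $\sum_{t_0<s\le t_n}s^{-\beta}\le n\,(1+B\log(16B/\Delta))$. Comparing the sum with an integral gives the stated bound on $t_n$. ∎

We can now state the main result.

**Theorem 5 (The price of depth).**

1. *Exact limit.* *There are two fixed environments with two states and three actions, and a constant $c$, such that for every large $n$ one $n$-level hierarchy, with $m\le c$ and $\gamma=1/2$, is regular in both and has the following property. Let the levels below $n-1$ follow their exact limits. Let level $n-1$ use any learner that makes $T$ calls, sees only their end states and its own rewards, and returns a deterministic policy. If*
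$$T\le2^{2^{n/3-c}},$$
*then in one of the two environments, with probability at least $1/3$, the top-level value of state $0$ is at least $1/5$ below its value under $\pi^*$. The same holds after $T\ge1$ rounds of (4).*

   *Conversely, fix $S$, $m$, $D$, $\gamma$ and $\beta,\delta\in(0,1)$. On every regular hierarchy with common denominator $D$, algorithm (4) settles on $\pi^*$ within $2^{2^{O(n)}}$ rounds with probability at least $1-\delta$.*

2. *Deterministic limit.* *Take the parameters and hierarchy of Theorem 2. Consider any algorithm that observes $T$ primitive steps and returns a hierarchical policy $\hat\pi$. Suppose that for each $p\in[1/4,3/4]$ there is a nonrandom policy $\pi^p$, $\varepsilon$-recursively optimal in $E_p$, such that $d(\hat\pi,\pi^p)\le\varepsilon$ with probability at least $2/3$ in $E_p$. Then*
$$T\ge b^{\,n-3}/24 .$$

   *Conversely, on every hierarchy and environment, the Boltzmann policy of an empirical model has this property after $O\big(Sm(S+\log m)\Lambda^{2n}/\varepsilon^2\big)$ primitive steps with resets.*

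3. *Random limit.* *Take any hierarchy and any $\varepsilon,\delta\in(0,1)$. Apply a frozen perturbation of size $\varepsilon/(2B)$, and run (4) with $\beta=2/3$. With probability $1$, the greedy policies eventually stop changing, and they are then $\varepsilon$-recursively optimal for the original rewards. With probability at least $1-\delta$ this happens within*
$$\tilde O\Big(\big(nSm^2B^4/(\varepsilon\delta)\big)^3\Big)$$
*rounds, where $\tilde O$ hides logarithmic factors.*

*Proof.*

1. We use Section 3.1, with toss, stay and a third action. In the first environment, the third action has bias $-1$ and $\rho=\mathbf 1\{x'=1\}$. In the second, it has bias $0$ and $\rho=\mathbf 1\{x'=0\}$.

   Run two copies of the seed circuit from the proof of Theorem 1, one on the third action and one on stay, and apply $g$ to their outputs. Padding with the map $g(\cdot,0)$ before the squarings, we obtain exactly $n-2$ layers with $j=n/3-O(1)$. The output is $g(\sigma_0,\sigma_0)>0$ in the first environment and $g(0,\sigma_0)<0$ in the second. So the exact limit of the judge leaves state $0$ in the first and stays in the second.

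   The stay goals behave identically in both environments. The judge's other choices have bias at most $\sigma_0$ in absolute value, from either state. Thus one call has laws within total variation $\sigma_0$ in the two environments, and the learner's observations have laws within $T\sigma_0$. For a suitable $c$, we have $8T\sigma_0\le1/3$.

   Hence one of two events has probability at least $1/3$. Either the learner stays at state $0$ in the first environment, where the top-level value falls from at least $2/3$ to $0$. Or it does not stay in the second. In that case, the first call of the judge ends in state $1$ with probability at least $(1-\sigma_0)/4\ge1/5$, and the value falls from $2$ by at least $1/5$.

   For algorithm (4), note that $\alpha_1=1$. After round $1$, the table of the judge equals its reward function, whatever was observed. By induction, the table of each scripted goal equals its reward function plus a constant for all $t\ge1$. So the lower levels follow their limits from round $2$ on, and the judge makes eight calls per round. The same argument applies.

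   The converse follows from Theorem 3(1) and Theorem 4.

2. Let $J=b^L-1$ and $p_l=1/4+l/(2J)$ for $0\le l\le J$. The Kullback–Leibler divergence between consecutive reward laws is at most $4/(3J^2)$. Suppose that $T<J^2/6$. By Pinsker's inequality, the laws of $\hat\pi$ in consecutive environments are then less than $1/3$ apart in total variation.

   In $E_{p_{l+1}}$, the event $d(\hat\pi,\pi^{p_l})\le\varepsilon$ therefore has probability above $1/3$. It must intersect the event $d(\hat\pi,\pi^{p_{l+1}})\le\varepsilon$. So $d(\pi^{p_l},\pi^{p_{l+1}})\le2\varepsilon$ for every $l$, which contradicts Theorem 2. Hence $T\ge J^2/6\ge b^{2L}/24\ge b^{n-3}/24$.

   For the converse, let $d_0=\varepsilon\Lambda^{-n}$. Each state-action pair has at most $2S$ outcomes. By Hoeffding's inequality and a union bound over pairs and sets of outcomes, $O((S+\log m)/d_0^2)$ samples per pair estimate every $K_0(\cdot\mid x,a)$ within $d_0$ with probability at least $2/3$. Now apply Theorem 3(2).

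3. By Theorem 3(3), the perturbed hierarchy is regular with probability $1$, and its gap is at least $\varepsilon\delta/(8NB^2)$ with probability at least $1-\delta/2$. Conditionally on the perturbation, Theorem 4 with confidence parameter $\delta/2$ gives the time bound. Letting that parameter tend to zero shows that the policies settle with probability $1$.

   With the lower levels fixed at this limit, removing the perturbation changes each reward by at most $\varepsilon/(2B)$. It changes each action value by at most $\varepsilon/2$. The greedy choice therefore loses at most $\varepsilon$. ∎

For $\varepsilon\le1/(200n)$ we may take $b=\lfloor(50n\varepsilon)^{-1/2}\rfloor$ in part 2, which gives the bound $(n\varepsilon)^{-\Omega(n)}$. The separation from part 3 persists when both are counted in primitive steps. At any fixed depth, the exponent of $1/\varepsilon$ is at least $(n-3)/2$ for a deterministic limit, while for a random limit it is an absolute constant.

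Finally, the power of $n$ in Theorem 4 cannot be improved. Take one state, two actions $o_0=0$ and $s_0=1$, and $\rho=a$. Each level $k<n$ has a goal $o_k$, scripted to call $o_{k-1}$, and a goal $s_k$. The goal $s_k$ pays $1/2$ for calling $o_{k-1}$, and pays the value of the last primitive action for calling $s_{k-1}$. Ties go to $o_{k-1}$, and the gap is $1/2$.

Under (4), $s_1$ becomes correct at time $t_1=1$. Then $s_k$ becomes correct at the first time $t_k$ with $\prod_{t_{k-1}<t\le t_k}(1-\alpha_t)<1/2$. Hence $t_{n-1}=\Omega(n^{1/(1-\beta)})$ for $\beta<1$, and $t_{n-1}\ge2^{n-2}$ for $\alpha_t=1/t$. This bears on the question about learning rates raised in [3]: the levels need not use different rates, but the common rate must forget early samples faster than averaging does.

## 6 Discussion

**Scope of the results.** The lower bounds are worst-case statements, built on near ties that matter little to one level and much to the next. They concern settling on a prescribed limit. Merely finding some $\varepsilon$-recursively optimal policy is easier, since one can train the levels from the bottom up and freeze each in turn. That procedure returns a random policy, as Theorem 5(2) requires, and it gives up simultaneous learning.

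Theorem 5(1) assumes that the learner sees neither the primitive steps nor the durations of its calls. Theorems 1 and 5(2) restrict nothing that the algorithm sees. Our upper bounds use resets, and so leave exploration aside. They concern recursive optimality, which can differ from optimality in the original environment. The constants in the exponents of parts 1 and 2 are not matched.

**Comparison with previous results.** Dietterich [5] proved convergence to a recursively optimal policy at any depth, using a fixed order to break ties. Carvalho, Melo and Santos [3] proved stability and convergence for the model used here. Manenti and Iannelli [13] treated two interdependent levels on separate timescales. These results are asymptotic.

Jonsson, Kaufmann, Tedeschi and Steccanella [11] give a polynomial sample complexity for two levels learned in parallel. They assume that a nearly optimal worker induces nearly the right high-level dynamics and rewards, and they point out that this can fail. Theorem 5(3) needs no such assumption and holds at every depth. Their algorithm, however, handles exploration, so neither result contains the other. We know of no earlier matching bounds on the growth of convergence time with depth.

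Several of our techniques have precedents. Etessami and Yannakakis [8] related PosSLP to the termination probabilities of recursive and hierarchical Markov chains. Obtaining arithmetic from Taylor expansions at a tiny scale is used by Miltzow and Schmiermann [14]. In Theorem 1, the only nonlinearity in the circuit is geometric stopping on a fixed two-state environment.

The counting in Theorem 2 recalls Telgarsky's folding argument for neural networks [17], but here it constrains every approximate solution. The chain of nearby coins in Theorem 5(2), and the use of fixed randomness to stabilize an output, come from work on replicable learning [10, 6, 7]. Theorem 3(3) is an isolation lemma in the manner of [15, 2]. The single-level part of Theorem 4 follows standard analyses of Q-learning [9].

## 7 Conclusion

We determined how the worst-case convergence time of finite feudal hierarchies with geometric stopping grows with their depth. Reaching the exact limit by level-wise learning takes doubly exponential time. Reaching any sufficiently accurate limit that is determined by the environment takes at least exponential time. With one frozen perturbation of the rewards, simultaneous synchronous Q-learning settles in polynomially many rounds.

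Future work could replace resets by exploration along a single trajectory. It is also open whether the lower bound for deterministic limits holds at an accuracy independent of the depth, and whether frozen perturbations stabilize hierarchies that use function approximation.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5), 2009.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[3] D. S. Carvalho, F. S. Melo and P. A. Santos. Theoretical remarks on feudal hierarchies and reinforcement learning. *ECAI*, 2023.

[4] P. Dayan and G. E. Hinton. Feudal reinforcement learning. *NIPS*, 1992.

[5] T. G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, 13, 2000.

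[6] P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.

[7] E. Eaton, M. Hussing, M. Kearns and J. Sorrell. Replicable reinforcement learning. *NeurIPS*, 2023.

[8] K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1), 2009.

[9] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5, 2003.

[10] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[11] A. Jonsson, E. Kaufmann, G. Tedeschi and L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

[12] A. Levy, G. Konidaris, R. Platt and K. Saenko. Learning multi-level hierarchies with hindsight. *ICLR*, 2019.

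[13] M. Manenti and A. Iannelli. Convergence and stability of Q-learning in hierarchical reinforcement learning. arXiv:2511.17351, 2025.

[14] T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. *FOCS*, 2021.

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[16] O. Nachum, S. Gu, H. Lee and S. Levine. Data-efficient hierarchical reinforcement learning. *NeurIPS*, 2018.

[17] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[18] A. S. Vezhnevets, S. Osindero, T. Schaul, N. Heess, M. Jaderberg, D. Silver and K. Kavukcuoglu. FeUdal networks for hierarchical reinforcement learning. *ICML*, 2017.

[19] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.

[20] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 2011.
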